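\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\inj}{\mathrm{inj}}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Span}{Span}

\title{Optimal Error Probabilities for Tensor PCA\\ via the Kikuchi Hierarchy}
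\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Level $\ell$ of the Kikuchi hierarchy of Wein, El Alaoui and Moore solves order-$p$ tensor PCA in time $n^{O(\ell)}$. It is now known to succeed once the signal-to-noise ratio $\lambda$ exceeds a threshold $\lambda_\ell\asymp \ell^{-(p-2)/4}n^{-p/4}$. We study how small the probability of failure can be made at this runtime.

Let $\Lambda=\lambda^2n^p/p!$. For every $p\ge3$, every $\ell=o(n)$ and every $\lambda\ge\lambda_\ell$, we obtain failure probability $\exp(-\Lambda(\min\{J,\frac12(1-\lambda_\ell/\lambda)^2\}-o(1)))$. Here $J=\frac18$ for detection, and $J=\frac14(1-(2\rho^2-1)^p)$ for recovery with correlation $\rho>1/\sqrt2$. No procedure, efficient or not, improves on the first term of the minimum. Any procedure that improves on the second also works below $\lambda_\ell$. For the Rademacher prior with $\Lambda\gg n\log n$, we match the optimal error probability itself up to a factor $1+o(1)$. This holds for detection when $\lambda\ge(2+\varepsilon)\lambda_\ell$, and for exact recovery when $\lambda\ge(1+\varepsilon)\lambda_\ell$.
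\end{abstract}

\section{Introduction}

In high-dimensional inference, insisting on an efficient algorithm can have two costs. The algorithm may need a stronger signal than exhaustive search does. Given such a signal, it may also make mistakes more often. The first cost has been studied in great detail. This paper is about the second.

We consider \emph{tensor PCA}~\cite{RM}, where the data is an order-$p$ tensor
\[ Y=\lambda x_*^{\otimes p}+G \]
with a hidden vector $x_*\in\RR^n$ of norm $\sqrt n$ and symmetric Gaussian noise $G$. Wein, El Alaoui and Moore~\cite{WEM} introduced the \emph{Kikuchi hierarchy} of spectral algorithms for this problem. For even $p$ and $x_*\in\{\pm1\}^n$, their main theorems bound the failure probability of level $\ell$ by
\begin{equation}\label{eq:wem}
2n^\ell e^{-\lambda^2d_\ell/8}\quad\text{for detection},\qquad
n^\ell e^{-c\varepsilon^8\lambda^2d_\ell}\quad\text{for correlation }1-\varepsilon,
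\end{equation}
where $d_\ell=\binom{\ell}{p/2}\binom{n-\ell}{p/2}$. These bounds become small at $\lambda\asymp\ell^{-(p-2)/4}n^{-p/4}\sqrt{\log n}$. Kothari and Xu~\cite{KX} later removed the logarithm.

With unlimited time, the natural scale for the error exponent is the total signal-to-noise ratio $\Lambda=\lambda^2n^p/p!$. This exceeds $\lambda^2d_\ell$ by a factor of order at least $(n/\ell)^{p/2}$. It is not hard to reach an exponent of order $\Lambda$ by combining a norm bound with Gaussian concentration. However, at a fixed multiple of the threshold, that argument loses a constant factor in the exponent (see Section~\ref{sec:motivation}).

We remove this loss. Write $\lambda_\ell=C_p\ell^{-(p-2)/4}n^{-p/4}$ for the threshold of our level-$\ell$ algorithms, and let $\gamma=\lambda_\ell/\lambda$. We replace the exponents in~\eqref{eq:wem} by
\begin{equation}\label{eq:ours}
\Lambda\min\Big\{\frac18,\frac{(1-\gamma)^2}2\Big\}
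\qquad\text{and}\qquad
\Lambda\min\Big\{\frac{1-(2\rho^2-1)^p}4,\frac{(1-\gamma)^2}2\Big\},
\end{equation}
where $\rho=1-\varepsilon>1/\sqrt2$. This holds for all $p\ge3$ and all priors. In each minimum the first term is information-theoretically optimal, and the second cannot be improved without lowering the threshold. For the Rademacher prior we go beyond exponents. Above $(2+\varepsilon)\lambda_\ell$, the error probability of our test is $1+o(1)$ times that of the likelihood ratio test. For example, when $p=4$ and $\lambda\asymp1/n$, both error probabilities are $e^{-\Theta(n^2)}$, their ratio tends to one, and our test runs in polynomial time.

\paragraph{Related work.}
The tradeoff between runtime and signal was first obtained with sum-of-squares~\cite{RRS,BGL}. A basis-free form of the Kikuchi matrices was found independently by Hastings~\cite{Has}. The closest work to ours is~\cite{KX}, which proves the log-free tradeoff for $\ell\le n^{c}$, with a failure probability of the form $\exp(-n^{c})$ for the norm bound. Its recovery guarantee keeps the dependence on $\varepsilon$ from~\cite{WEM}. Sharp thresholds at the lowest levels appear in~\cite{BCSvH}, and Li~\cite{Li} obtains a smooth polynomial-time tradeoff by counting hypergraphs. For even $p$, the log-free norm bound is extended to $\ell\lesssim n/\log^2n$ in~\cite{BKNPWa}. The log-free tradeoff for $k$-XOR is proved in~\cite{SH}. Tail bounds for the maximum of the noise, with applications to tensor PCA, are given in~\cite{ADD}. To our knowledge, none of these works gives an efficient algorithm with the optimal error exponent. The scaling of $\lambda_\ell$ is theirs, and we do not improve it.

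\section{Preliminaries and Prior Work}

\subsection{Notation}

The order $p\ge3$ is fixed. The letters $C,c$ and the notation $O(\cdot)$ stand for positive constants that depend only on $p$ and may change from line to line.

For an order-$m$ tensor $S$, let $S[y_1,\dots,y_j]$ be its contraction with $j$ vectors, and let $S(y)=\langle S,y^{\otimes m}\rangle$. For symmetric $S$, let $S\{y\}\in\RR^n$ be the contraction with $m-1$ copies of $y$, and let $\|S\|_\inj=\max_{\|y\|\le1}|S(y)|$. By Banach's theorem~\cite{Ban}, $|S[y_1,\dots,y_m]|\le\|S\|_\inj\prod_i\|y_i\|$. For a subspace $U\subseteq\RR^n$, $P_U$ is the orthogonal projection onto $U$ and $S_U=P_U^{\otimes m}S$. The orthogonal projection onto symmetric tensors is $\Sym$. Distances between tensors are in the Frobenius norm.

Let $\varphi$ and $\tail$ be the standard Gaussian density and upper tail. For $z,t\ge0$ we have
\begin{equation}\label{eq:mills}
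\frac{\varphi(z)}{1+z}\le\tail(z)\le e^{-z^2/2},\qquad \tail(z-t)\le e^{(1+z)t}\,\tail(z).
\end{equation}
We use two classical facts about a standard Gaussian vector $W$.
\begin{itemize}
\item \emph{Isoperimetry}~\cite{Bor}: if $\PP(W\in\cG)\ge1/2$, then $\PP(\dist(W,\cG)\ge t)\le e^{-t^2/2}$ for $t\ge0$.
\item \emph{Anderson's inequality}~\cite{And}: if $W'$ is a centered Gaussian vector with covariance at most the identity, then $\PP(W'\in\cK)\ge\PP(W\in\cK)$ for every convex set $\cK=-\cK$.
\end{itemize}

\subsection{The Spiked Tensor Model}

We use the normalization of~\cite{WEM}. The noise is $G=\sqrt{p!}\,W$, where $W=\Sym(\widetilde G)$ and $\widetilde G$ has i.i.d.\ standard Gaussian entries. Thus $W$ is a standard Gaussian vector in the space of symmetric tensors. The spike $x_*$ is drawn from a prior on the sphere of radius $\sqrt n$. The \emph{Rademacher prior} is uniform on $\{\pm1\}^n$. The law of the model is $\PP_\lambda$, and the algorithm knows $\lambda$. We set
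\[ \Lambda=\frac{\lambda^2n^p}{p!},\qquad \beta=\sqrt\Lambda,\qquad u=\frac{x_*}{\sqrt n},\qquad T=\frac{Y}{\lambda n^{p/2}}. \]
Then $T=u^{\otimes p}+W/\beta$ under $\PP_\lambda$, and $T=W/\beta$ under the null law $\PP_0$.

\begin{definition}
The \emph{risk} of a test $f$ is $R(f)=\PP_0(f=1)+\PP_\lambda(f=0)$. Its minimum over all tests is $R^*$.
\end{definition}

\begin{definition}
Let $\corr(\hat x,x)=|\langle\hat x,x\rangle|/(\|\hat x\|\|x\|)$. Under the Rademacher prior, \emph{exact recovery} means $\hat x^{\otimes p}=x_*^{\otimes p}$. The least probability of failing at this task, over all estimators, is $P^*$.
\end{definition}

Let $\Omega=\{\pm1/\sqrt n\}^n$, and let $N$ be the number of distinct tensors $y^{\otimes p}$ with $y\in\Omega$. So $N=2^n$ for odd $p$ and $N=2^{n-1}$ for even $p$.

\subsection{Kikuchi Matrices as Convex Certificates}

We use the hierarchy only through the following statement.

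\begin{proposition}\label{prop:cert}
For each $m\ge2$ there is a constant $A_m\ge1$ with the following property. For all $1\le\ell\le n$ there is a compact convex set $\cC_m=-\cC_m$ of symmetric order-$m$ tensors, described by a semidefinite program of size $(en/\ell)^{O_m(\ell)}$, such that:
\begin{enumerate}
\item[(i)] $\cC_m$ has standard Gaussian measure at least $3/4$;
\item[(ii)] every $S\in\cC_m$ satisfies $\|S\|_\inj\le\kappa_m:=A_m\sqrt{n(n/\ell)^{m/2-1}}$.
\end{enumerate}
\end{proposition}

This is the log-free bound of~\cite{KX}, in the basis-free setting of~\cite{Has}. We need it for both parities and all $\ell$, so we give a short proof in Appendix~\ref{app:cert}. We define
\[ \lambda_\ell=\sqrt{p!}\,A_p\,\ell^{-(p-2)/4}n^{-p/4},\qquad \gamma=\frac{\lambda_\ell}{\lambda}=\frac{\kappa_p}{\beta}. \]
We also let $\cC'$ be the set of symmetric order-$(p-1)$ tensors within distance $6\sqrt n$ of $2\,\cC_{p-1}$.

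As is customary, we work in real arithmetic and treat singular value decompositions and semidefinite programs as solvable in time polynomial in their size.

\section{Main Results}

Our algorithms have an accuracy parameter $\delta\in(0,1)$. For a subspace $U$, let $\cN(U)$ be a $\delta$-net of its unit ball, of size at most $(3/\delta)^{\dim U}$.

\paragraph{The residual subspace.}
Let $S$ be a symmetric order-$m$ tensor and $\cK$ a compact convex set of such tensors. Subtract from $S$ its nearest point in $\cK$, and flatten the residual to an $n\times n^{m-1}$ matrix. We write $\Span(S,\cK)$ for the span of the left singular vectors with singular value above $\delta$. If there are more than $4/\delta^2$ of them, we keep the top $\lfloor4/\delta^2\rfloor$.

\begin{algorithm}[Splitting]\label{alg:split}
~
\begin{enumerate}
\item Set $U=\Span(T,\cC_p/\beta)$.
\item For each $a\in\cN(U)$, compute $U_a=U+\Span(T[a],\cC'/\beta)$. If $\|T_{U_a}-T_U\|_F>\delta$ for some $a$, replace $U$ by $U_a$ and repeat this step. Make at most $\lceil9/\delta^2\rceil$ replacements.
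\item Let $y_0$ maximize $T(\cdot)$ over $\cN(U)$.
\item (Rademacher prior only.) Iterate $y_{j+1}=\mathrm{sign}(T\{y_j\})/\sqrt n\in\Omega$ for $\lceil\log_2n\rceil+1$ steps, and call the result $\bar y$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[Detection]\label{alg:detect}
Run Algorithm~\ref{alg:split}.
\begin{enumerate}
\item[(a)] (Any prior.) Output $1$ if and only if $T(y_0)\ge\frac12$.
\item[(b)] (Rademacher prior.) Output $1$ if and only if $T(y_0)\ge\frac12+2\delta$ or $T(\bar y)\ge\tau:=\frac12+\frac{\log N}{\Lambda}$.
\end{enumerate}
\end{algorithm}

For recovery, define
\[ J(\rho)=\frac{1-(2\rho^2-1)^p}{4},\qquad F(a)=\|T_U\|_F^2-2T(a)+1-\tfrac14(1-\|a\|^2)^2\quad(a\in U). \]

\begin{algorithm}[Recovery]\label{alg:recover}
Run Algorithm~\ref{alg:split}.
\begin{enumerate}
\item[(a)] (Any prior, target correlation $\rho$.) Let $\cA=\{a\in\cN(U):F(a)\le2J(\rho+\delta)\}$. If $p$ is even, fix one point of $\cA$ and negate every point that has negative inner product with it. Output the shortest vector in the convex hull of $\cA$. If $\cA$ is empty, output any nonzero vector.
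\item[(b)] (Rademacher prior.) Output $\sqrt n\,y$, where $y\in\Omega$ maximizes $T(\cdot)$ within Hamming distance $80p$ of $\bar y$.
\end{enumerate}
\end{algorithm}

The dimension of $U$ is $O(\delta^{-4})$. For fixed $\delta$, all these algorithms therefore run in time $(en/\ell)^{O(\ell)}$ on every input, and $\delta$ affects only the leading constant.

\begin{theorem}[Detection]\label{thm:detect}
Fix $p\ge3$ and $\eta>0$. There are $\delta,K>0$ such that the following hold for all $n\ge K$, $1\le\ell\le n$ and $\lambda\ge\lambda_\ell$.
\begin{enumerate}
\item[(a)] For any prior, if $\Lambda\ge Kn$, then Algorithm~\ref{alg:detect}(a) has risk at most
\[ \exp\Big(-\Lambda\Big(\min\Big\{\frac18,\frac{(1-\gamma)^2}{2}\Big\}-\eta\Big)\Big). \]
\item[(b)] For the Rademacher prior, if $\Lambda\ge Kn\log n$ and $\gamma\le\frac12-\eta$, then Algorithm~\ref{alg:detect}(b) has risk at most $(1+e^{-c\Lambda/n})R^*$. Moreover, as $n\to\infty$,
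\[ R^*=(1+o(1))\sqrt{\frac{8N}{\pi\Lambda}}\,\exp\Big(-\frac\Lambda8-\frac{(\log N)^2}{2\Lambda}\Big). \]
\end{enumerate}
\end{theorem}

\begin{theorem}[Recovery]\label{thm:recover}
Fix $p\ge3$, $\eta>0$ and $\rho\in(1/\sqrt2,1)$. There are $\delta,K>0$ such that the following hold for all $n\ge K$, $1\le\ell\le n$ and $\lambda\ge\lambda_\ell$.
\begin{enumerate}
\item[(a)] For any prior, if $\Lambda\ge Kn$, then the output $\hat x$ of Algorithm~\ref{alg:recover}(a) satisfies
\[ \PP_\lambda\big(\corr(\hat x,x_*)<\rho\big)\le\exp\Big(-\Lambda\Big(\min\Big\{J(\rho),\frac{(1-\gamma)^2}{2}\Big\}-\eta\Big)\Big). \]
\item[(b)] For the Rademacher prior, if $\Lambda\ge Kn\log n$ and $\gamma\le1-\eta$, then Algorithm~\ref{alg:recover}(b) fails at exact recovery with probability at most $(1+e^{-c\Lambda/n})P^*$.
\end{enumerate}
\end{theorem}

Since $\lambda\ge\lambda_\ell$ gives $\Lambda\ge n(n/\ell)^{p/2-1}$, the conditions on $\Lambda$ hold automatically unless $\ell$ is within a polylogarithmic factor of $n$. The next theorem accounts for both terms in each minimum. It places no restriction on runtime.

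\begin{theorem}[Lower bounds]\label{thm:lower}
Let $n,\Lambda\to\infty$.
\begin{enumerate}
\item[(a)] For any prior, $R^*\ge e^{-(1/8+o(1))\Lambda}$. For the Rademacher prior and fixed $\rho\in(1/\sqrt2,1)$, every estimator satisfies $\PP_\lambda(\corr(\hat x,x_*)<\rho)\ge e^{-(J(\rho)+o(1))\Lambda}$.
\item[(b)] Fix $\theta\in[0,1)$ and $\eta>0$. If a test or estimator fails under $\PP_\lambda$ with probability at most $\exp(-\Lambda(\frac12(1-\theta)^2+\eta))$, then the same procedure fails under $\PP_{\theta\lambda}$ with probability $o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By part (b), a test with the optimal exponent at $\lambda$ also detects at $(\frac12+\varepsilon)\lambda$. This explains the factor two in Theorem~\ref{thm:detect}(b). Part (b) is a reduction and does not prove computational hardness. In particular, we have not optimized $A_p$. Our proofs use only convexity and properties (i) and (ii), so any certificate with a better constant gives the same theorems with the correspondingly smaller $\lambda_\ell$.
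\end{remark}

\section{Motivating the Algorithms}\label{sec:motivation}

This section gives intuition only, and the proofs do not depend on it.

\subsection{Rare Noise as a Bounded Shift}

By isoperimetry, outside an event of probability $e^{-r^2\Lambda/2}$, the noise $W/\beta$ is a typical tensor plus a shift of Frobenius norm at most $r$. To obtain the exponent $r^2\Lambda/2$, it is enough to succeed against every such shift.

The obvious test thresholds $\dist(T,\cC_p/\beta)$. This distance is at most $r$ under the null and at least about $1-r-\gamma$ under the alternative. The resulting exponent is $\Lambda(1-\gamma)^2/8$. It is smaller than~\eqref{eq:ours} for every $\gamma\in(0,1)$, by a factor of four when $\gamma\ge1/2$. The loss arises because the test treats the slack $\gamma$ of the certificate as if it were real noise.

\subsection{Splitting and Centering}

The certificate is loose only in directions about which nothing is known. Contracting $T$ with a known vector lowers the order to $p-1$, and at that order the signal is far above threshold. Algorithm~\ref{alg:split} uses this to grow $U$ until $T\approx T_U+T_{U^\perp}$. The first block has bounded dimension and can be searched. The second has injective norm at most about $\gamma$. The maximum of such a sum over the sphere is the \emph{larger} of the two maxima. So the slack has no effect once the first block exceeds it.

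For recovery, a shift can make two spikes with inner product $2\rho^2-1$ equally likely. An estimator that commits to either one fails on the other, while their bisector has correlation $\rho$ with both. Algorithm~\ref{alg:recover}(a) therefore returns the center of all plausible spikes. Lemma~\ref{lem:cap} shows that no configuration is worse than two points, even when part of the spike lies outside $U$.

\section{Analysis of the Algorithms}

Throughout, $\delta$ is chosen small in terms of $p,\eta,\rho$, and then $K$ is chosen large in terms of all of these.

\subsection{Structure of the Noise}

Let $\cG$ be the compact set of tensors $S\in\cC_p$ such that $S[a]\in\cC'$ for all $\|a\|\le1$.

\begin{lemma}
$\PP(W\in\cG)\ge1/2$.
\end{lemma}
\begin{proof}
For a unit vector $a$, the linear map $S\mapsto S[a]$ is a contraction. So $W[a]$ has covariance at most the identity, and Anderson's inequality gives $\PP(W[a]\in\cC_{p-1})\ge3/4$. By isoperimetry, $\dist(W[a],\cC_{p-1})\le3\sqrt n$ except with probability $e^{-9n/2}$. Take a union bound over a $\frac12$-net of the sphere with at most $5^n$ points. It fails with probability less than $1/4$. The unit ball lies in twice the convex hull of this net, so by convexity $W[a]\in\cC'$ for all $\|a\|\le1$. Finally, $\PP(W\notin\cC_p)\le1/4$.
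\end{proof}

Let $Z$ be the nearest point to $W/\beta$ in $\cG/\beta$, and put $D=\|W/\beta-Z\|_F$ and $\Delta=T-Z$. Then
\begin{equation}\label{eq:D}
\PP(D\ge r)\le e^{-r^2\Lambda/2},\qquad
D=\begin{cases}\|\Delta-u^{\otimes p}\|_F&\text{under }\PP_\lambda,\\ \|\Delta\|_F&\text{under }\PP_0.\end{cases}
\end{equation}
Every tensor in $\cC'/\beta$ has injective norm at most $\nu:=(2\kappa_{p-1}+6\sqrt n)/\beta$. Hence $\|Z\|_\inj\le\nu$. From $\Lambda\ge n(n/\ell)^{(p-2)/2}$ we get
\[ \nu^2\le C\,\frac n\Lambda\Big(\frac n\ell\Big)^{(p-3)/2}\le C\Big(\frac n\Lambda\Big)^{1/(p-2)}. \]
All subspaces in Algorithm~\ref{alg:split} have dimension at most some $q=O(\delta^{-4})$. Expanding in an orthonormal basis gives $\|Z_U\|_F\le q^{p/2}\nu$. Since $\Lambda\ge Kn$, we may therefore assume
\begin{equation}\label{eq:Z}
\|Z\|_\inj\le\nu\le\delta,\qquad \|Z_U\|_F\le\delta\quad\text{whenever }\dim U\le q.
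\end{equation}

\subsection{The Splitting Step}

The termination argument below is the energy increment of weak regularity lemmas~\cite{FK,FKKV}.

\begin{proposition}\label{prop:split}
Suppose $D\le1$. Then $\|T\|_\inj\le3$, and the output of Algorithm~\ref{alg:split} satisfies $\|T_U\|_F\le3$ and
\begin{enumerate}
\item[(i)] $|T(z)|\le\gamma+\delta$ for every unit vector $z\perp U$;
\item[(ii)] $|T(y)-T(P_Uy)-T(y-P_Uy)|\le C\delta$ for every unit vector $y$;
\item[(iii)] $T(y)\le\max\{T(y_0),\gamma\}+C\delta$ for every unit vector $y$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\|\Delta\|_F\le2$, so~\eqref{eq:Z} gives the two norm bounds. Each replacement in Step~2 increases $\|T_U\|_F^2$ by more than $\delta^2$. So the loop stops before its cap, and at the end
\begin{equation}\label{eq:stop}
\|T_{U_a}-T_U\|_F\le\delta\qquad\text{for all }a\in\cN(U).
\end{equation}

Next suppose that $\dist(S,\cK)\le2$ and that all tensors in $\cK$ have injective norm at most $t$. The residual then has fewer than $4/\delta^2$ singular values above $\delta$, so none is discarded. Writing $S$ as its projection plus its residual gives
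\begin{equation}\label{eq:span}
|S[z,w_2,\dots,w_m]|\le t+\delta\qquad\text{if }z\perp\Span(S,\cK)\text{ and }\|z\|,\|w_i\|\le1.
\end{equation}
This applies to $S=T$ with $t=\gamma$, because $Z\in\cC_p/\beta$. That proves (i). It also applies to $S=T[a]$ with $t=\nu\le\delta$, because $Z[a]\in\cC'/\beta$ and $\|\Delta[a]\|_F\le2$.

For (ii), take $a\in\cN(U)$ and vectors $w_2,\dots,w_p$ of norm at most one, with $w_2\perp U$. Replace the $w_i$ by their projections onto $U_a$, one at a time. By~\eqref{eq:span}, each replacement changes $T[a,w_2,\dots,w_p]$ by at most $2\delta$. The final value is $T_{U_a}[a,w_2,\dots,w_p]$. It has absolute value at most $\delta$, by~\eqref{eq:stop} and because $T_U[a,w_2,\dots,w_p]=0$. Passing from the net to any $a$ in the unit ball of $U$ costs a further $3\delta$. Thus $|T[a,w_2,\dots,w_p]|\le C\delta$. Each of the $2^p-2$ mixed terms in the expansion of $T(P_Uy+(y-P_Uy))$ has this form, which proves (ii).

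For (iii), let $\mu\ge0$ be the maximum of $T(\cdot)$ on the unit ball of $U$. Then $\mu\le T(y_0)+3p\delta$. By (i) and (ii),
\[ T(y)\le\mu\|P_Uy\|^p+(\gamma+\delta)\|y-P_Uy\|^p+C\delta\le\max\{\mu,\gamma\}+C\delta.\qedhere \]
\end{proof}

\subsection{Rounding to the Hypercube}

Refining a rough estimate by local updates is a standard step; see~\cite{RM,ABH}. Here we also need to bound the loss in likelihood when the refinement does not return the spike.

Under $\PP_\lambda$ with $u\in\Omega$ fixed, write
\[ s=T(u),\qquad V=T-s\,u^{\otimes p},\qquad k=\#\{i:\ n\,u_iV\{u\}_i<-\tfrac14\}. \]
Then $s$ is Gaussian with mean $1$ and variance $1/\Lambda$. The tensor $V$ is the component of $W/\beta$ orthogonal to $u^{\otimes p}$, so $V$ and $k$ are independent of $s$.

\begin{lemma}\label{lem:k}
If $\Lambda\ge160\,n\log n$, then $\PP(k\ge j)\le e^{-j\Lambda/(40n)}$ for every integer $j\ge1$.
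\end{lemma}
\begin{proof}
If $k\ge j$, then $\sum_{i\in I}u_iV\{u\}_i<-j/(4n)$ for some set $I$ of size $j$. For fixed $I$, this sum is a centered Gaussian of variance at most $j/(n\Lambda)$. A union bound gives $n^je^{-j\Lambda/(32n)}$.
\end{proof}

\begin{lemma}\label{lem:round}
There is $\zeta_0=\zeta_0(p)>0$ with the following property. Suppose that $s\in[\frac12,2]$, $\|V\|_\inj\le\zeta\le\zeta_0$ and $T(y_0)\ge s-\zeta$. Then $\bar y$ is within Hamming distance $2k$ of $u$ (or of $-u$, if $p$ is even), and
\[ T(\bar y)\ge s-C\zeta k/n. \]
\end{lemma}

\begin{proof}
Since $\|V\{u\}\|\le\zeta$, we have $k\le16\zeta^2n$. Put $d(y)=n(1-\langle u,y\rangle)/2$. On $\Omega$ this is the Hamming distance to $u$, and on the unit ball $\|y-u\|^2\le4d(y)/n$. The hypotheses give $\langle u,y_0\rangle^p\ge1-4\zeta$. For even $p$ we may replace $u$ by $-u$, which changes none of $s,V,k$. So we may assume $d(y_0)\le2\zeta n$.

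Let $\|y\|\le1$ and $d(y)\le2\zeta n$. Then
\[ n\,u_iT\{y\}_i=s\langle u,y\rangle^{p-1}+n\,u_iV\{u\}_i+n\,u_i(V\{y\}-V\{u\})_i. \]
The first term is at least $3/8$ for small $\zeta_0$. The second is at least $-1/4$ for all but $k$ coordinates. Since $\|V\{y\}-V\{u\}\|\le p\zeta\|y-u\|$, the third has absolute value at least $1/8$ for at most $256p^2\zeta^2d(y)\le d(y)/2$ coordinates. By induction,
\[ d(y_{j+1})\le k+\tfrac12d(y_j)\le2\zeta n,\qquad\text{and so}\qquad d(y_j)\le2k+2^{1-j}\zeta n. \]
Hamming distances are integers, so the last two iterates $y'$ and $\bar y$ both have $d\le2k$.

Let $w\in\{u,\bar y\}$ and $h=w-y'$. Then $|\langle u,h\rangle|\le4k/n$ and $\|h\|^2\le16k/n\le1$. Expanding around $y'$,
\[ \big|T(w)-T(y')-p\langle T\{y'\},h\rangle\big|\le\sum_{j=2}^p\binom pj\big(2|\langle u,h\rangle|^j+\zeta\|h\|^j\big)\le C\zeta k/n. \]
By construction $\langle T\{y'\},\bar y\rangle\ge\langle T\{y'\},u\rangle$. Subtracting the two expansions completes the proof.
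\end{proof}

\subsection{Proof of Optimal Detection}

\begin{proof}[Proof of Theorem~\ref{thm:detect}(a)]
Under $\PP_0$ we always have $T(y_0)\le D+\delta$. So the test outputs $1$ with probability at most $e^{-(1/2-\delta)^2\Lambda/2}$. Under $\PP_\lambda$, Proposition~\ref{prop:split}(iii) shows that it outputs $0$ only if $D>1$ or $T(u)\le\max\{\frac12,\gamma\}+C\delta$. The first event has probability at most $e^{-\Lambda/2}$. Since $T(u)$ has mean $1$ and variance $1/\Lambda$, the second has probability at most $\exp(-\frac\Lambda2(\min\{\frac12,1-\gamma\}^2-C\delta))$. Adding the three bounds proves the claim.
\end{proof}

For part (b) we compare both the algorithm and the best test with
\[ R_0=N\,\tail(\beta\tau)+\tail(\beta(1-\tau)). \]
By~\eqref{eq:mills}, $R_0\ge\tail(\beta/2)\ge ce^{-\Lambda/8}/\beta$.

\begin{lemma}\label{lem:bayes}
For the Rademacher prior with $\Lambda\ge Kn\log n$, we have $R^*\ge(1-e^{-c\Lambda/n})R_0$.
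\end{lemma}

\begin{proof}
We have $R^*=\EE_\lambda\min\{1,1/L\}$, where the likelihood ratio is
\[ L=\frac1N\sum_ye^{\Lambda T(y)-\Lambda/2}=e^{\Lambda(s-\tau)}\,\Sigma,\qquad \Sigma=\sum_ye^{\Lambda(T(y)-s)}. \]
The sums contain one $y\in\Omega$ for each of the $N$ tensors. For even $p$ we choose it with $\langle u,y\rangle\ge0$.

Let $y$ be at Hamming distance $j\ge1$ from $u$, and put $g=1-\langle u,y\rangle^p\ge j/n$. Then $T(y)-s=V(y)-sg$, and $V(y)$ has variance $(1-\langle u,y\rangle^{2p})/\Lambda\le2g/\Lambda$. So $V(y)\le g/8$ for all these $y$, except with probability at most $\sum_{j\ge1}n^je^{-j\Lambda/(256n)}\le e^{-c\Lambda/n}$. This event is independent of $s$. When it holds and $s\ge\frac14$, we have $\Sigma\le1+\sum_{j\ge1}n^je^{-j\Lambda/(8n)}\le1+e^{-c\Lambda/n}$. Therefore
\[ R^*\ge(1-2e^{-c\Lambda/n})\Big(\EE\min\{1,e^{-\Lambda(s-\tau)}\}-\PP(s<\tfrac14)\Big). \]
Completing the square shows that the expectation equals $R_0$. Also $\PP(s<\frac14)\le e^{-9\Lambda/32}\le e^{-c\Lambda}R_0$.
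\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detect}(b)]
Under $\PP_0$, the test outputs $1$ only if $D\ge\frac12+\delta$ or $\max_{y\in\Omega}T(y)\ge\tau$. This has probability at most $e^{-(1/2+\delta)^2\Lambda/2}+N\tail(\beta\tau)$.

Under $\PP_\lambda$, suppose that the test outputs $0$ although $s\ge\tau$ and $D\le\frac12+\delta$. Since $s\ge\frac12\ge\gamma+\eta$ and $\delta$ is small, Proposition~\ref{prop:split}(iii) gives $T(y_0)\ge s-C\delta$. The test output $0$, so $s\le\frac12+C\delta$, and hence $\Delta(u)\le\frac12+C\delta$. Almost all of the shift is thus spent on weakening the spike:
\[ \|\Delta-\Delta(u)u^{\otimes p}\|_F^2=D^2-(1-\Delta(u))^2\le C\delta. \]
With~\eqref{eq:Z}, this gives $\|V\|_\inj\le C\sqrt\delta$. So Lemma~\ref{lem:round} applies with $\zeta=C\sqrt\delta$. For small $\delta$ it gives $\tau>T(\bar y)\ge s-k/(80n)$. In particular, $k\ge1$.

By~\eqref{eq:mills}, $\PP(s<\tau+t)\le e^{\Lambda t}\,\PP(s<\tau)$ for $t\ge0$. Using independence and Lemma~\ref{lem:k}, the event just described has probability at most
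\[ \sum_{j\ge1}\PP(k\ge j)\,\PP\Big(s<\tau+\frac{j}{80n}\Big)\le\PP(s<\tau)\sum_{j\ge1}e^{-j\Lambda/(80n)}. \]
Since $\PP(s<\tau)=\tail(\beta(1-\tau))$, the total risk is at most
\[ (1+2e^{-\Lambda/(80n)})R_0+2e^{-(1/2+\delta)^2\Lambda/2}\le(1+e^{-c\Lambda/n})R_0. \]
Lemma~\ref{lem:bayes} now gives the comparison with $R^*$, and also $R^*=(1+o(1))R_0$. Finally, $N\varphi(\beta\tau)=\varphi(\beta(1-\tau))$ and $\tau\to\frac12$. So $R_0=(1+o(1))\frac4\beta\varphi(\beta(1-\tau))$, which is the stated formula.
\end{proof}

\subsection{Proof of Optimal Recovery}

We first show that the projection of the spike onto $U$ has a small value of $F$. We then show that all points with a small value of $F$ lie, up to sign, in one cap.

\begin{lemma}\label{lem:fit}
There is $C_1=C_1(p)$ such that, under $\PP_\lambda$, if $D^2+C_1\delta<\min\{\frac12,(1-\gamma)^2\}$, then $F(P_Uu)\le D^2+C_1\delta$.
\end{lemma}

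\begin{proof}
Let $a=P_Uu$, $z=u-a$ and $b=\|z\|$. Write $u^{\otimes p}=a^{\otimes p}+H+z^{\otimes p}$. The first term lies in $U^{\otimes p}$, the last lies in $(U^\perp)^{\otimes p}$, and $H$ is orthogonal to both spaces. Decomposing $\Delta-u^{\otimes p}$ in the same way gives
\[ D^2\ge\|\Delta_U-a^{\otimes p}\|_F^2+\big(\|H\|_F^2-2\langle\Delta,H\rangle\big)+\big(b^p-\Delta(z/b)\big)^2, \]
where the last term is omitted if $b=0$. By Proposition~\ref{prop:split} and~\eqref{eq:Z}, we have $\|\Delta_U-T_U\|_F\le\delta$, $|\langle\Delta,H\rangle|\le C\delta$ and $\Delta(z/b)\le\gamma+2\delta$. Hence, for a suitable $C_1$,
\begin{equation}\label{eq:fit}
D^2+C_1\delta\ge\|T_U-a^{\otimes p}\|_F^2+\big(1-\|a\|^{2p}-b^{2p}\big)+(b^p-\gamma)_+^2.
\end{equation}

We claim that $b^2<\frac14$. If $\frac14\le b^2\le\frac34$, the middle term of~\eqref{eq:fit} is at least $1-\|a\|^6-b^6=3b^2(1-b^2)\ge\frac9{16}$, contrary to the hypothesis. If $b^2>\frac34$, put $g=\min\{b^p,\max\{\gamma,\frac14\}\}$. The last two terms of~\eqref{eq:fit} sum to at least
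\[ 1-\|a\|^{2p}-b^{2p}+(b^p-g)^2=(1-g)^2+2g(1-b^p)-\|a\|^{2p}. \]
Here $1-b^p\ge\|a\|^2$ and $\|a\|^{2p-2}\le\|a\|^p\le\min\{b^p,\frac18\}\le g$. So the sum is at least $(1-g)^2\ge\min\{(1-\gamma)^2,\frac9{16}\}$, which is again impossible.

Thus $b^{2p}\le b^6\le b^4/4$. The right side of~\eqref{eq:fit} is then at least $\|T_U\|_F^2-2T(a)+1-b^4/4=F(a)$.
\end{proof}

\subsubsection{A Sharp Covering Inequality}

The next lemma is an analogue of Jung's theorem~\cite{Jung} for tensor powers. As in the classical proof, we average over the contact points of the smallest enclosing cap. Write $b(a)^2=1-\|a\|^2$.

\begin{lemma}\label{lem:cap}
Let $\rho\in(1/\sqrt2,1)$, and let $\cA$ be a nonempty finite subset of the unit ball. Suppose that whenever $a,a'$ are independent with a common law on $\cA$,
\begin{equation}\label{eq:energy}
\EE\langle a,a'\rangle^p+\tfrac14\EE\,b(a)^4\ge\tfrac12\big(1+(2\rho^2-1)^p\big).
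\end{equation}
Adjust signs as in Algorithm~\ref{alg:recover}(a), and let $v$ be the shortest vector in the convex hull. Then $v\ne0$ and $|\langle a,v\rangle|\ge\rho\|v\|$ for all $a\in\cA$.
\end{lemma}

\begin{proof}
\emph{Step 1: all inner products are positive after the sign adjustment.}
Put weights $\mu_i\ge\frac14$, summing to one, on points $a_i\in\cA$ (not necessarily distinct), and let $r_{ij}=\langle a_i,a_j\rangle$. Since $\mu_i^2\|a_i\|^{2p}+\frac14\mu_ib(a_i)^4\le\mu_i^2$, condition~\eqref{eq:energy} gives
\begin{equation}\label{eq:few}
\sum_i\mu_i^2+2\sum_{i<j}\mu_i\mu_jr_{ij}^p>\tfrac12.
\end{equation}
The weights $(\frac12,\frac12)$ give $r_{12}^p>0$. This settles odd $p$.

Let $p\ge4$ be even, and suppose that $r_{12}r_{13}r_{23}<0$ for some triple. Its Gram matrix remains positive semidefinite when the diagonal entries are raised to one. The determinant then gives $r_{12}^2+r_{13}^2+r_{23}^2\le1$. Label the points so that $|r_{23}|$ is largest, so that $r_{12}^2,r_{13}^2\le\frac12$. With weights $(\frac12,\frac14,\frac14)$, the left side of~\eqref{eq:few} is
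\[ \tfrac38+\tfrac14(r_{12}^p+r_{13}^p)+\tfrac18r_{23}^p\le\tfrac38+\tfrac18(r_{12}^2+r_{13}^2+r_{23}^2)\le\tfrac12, \]
a contradiction. So every triple has a positive product, and aligning all points with a fixed one makes all inner products positive. This does not affect~\eqref{eq:energy}.

\emph{Step 2: $\|v\|^2>\frac12$.}
By minimality, $\langle a,v\rangle\ge\|v\|^2$ on $\cA$. It therefore suffices to prove $\|v\|\ge\rho$. Choose a law on $\cA$ with mean $v$. Then $\langle a,v\rangle=\|v\|^2$ almost surely. Let $r=\langle a,a'\rangle\in(0,1]$, so that $\EE[r\mid a]=\EE[r\mid a']=\|v\|^2$. Since
\[ r^p\le r^2\le r\Big(1-\frac{b(a)^2+b(a')^2}2\Big), \]
we have $\EE r^p\le\|v\|^2(1-\EE\,b(a)^2)$. If $\|v\|^2\le\frac12$, the left side of~\eqref{eq:energy} would be at most $\frac12$.

\emph{Step 3: the chord bound.}
Let $\sigma=1-\|v\|^2$ and $r_0=1-2\sigma>0$. The vectors $w=a-v$ and $w'=a'-v$ are orthogonal to $v$. So $\|w\|^2=\sigma-b(a)^2$ and $r=1-\sigma+\langle w,w'\rangle$. It follows that
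\[ (1-r)(r-r_0)=\sigma^2-\langle w,w'\rangle^2\ge\sigma\,b(a)^2\ge b(a)^4. \]
Let $\psi$ be the affine function that agrees with $t\mapsto t^p$ at $r_0$ and $1$. The formula for the second divided difference gives
\[ \psi(r)-r^p=(1-r)(r-r_0)\sum_{i,j\ge0,\ i+j\le p-2}r_0^ir^j\ \ge\ b(a)^4. \]
Since $\EE r=(1+r_0)/2$, we get $\EE r^p+\EE\,b(a)^4\le\frac12(1+r_0^p)$. Comparing with~\eqref{eq:energy} gives $2\|v\|^2-1=r_0\ge2\rho^2-1$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:recover}}

(a) Take $\delta<1-\rho$ and put $\rho'=\rho+\delta$. For any law on the set $\cA$ of Algorithm~\ref{alg:recover}(a),
\[ \|T_U\|_F^2-2\langle T_U,\EE a^{\otimes p}\rangle\ge-\|\EE a^{\otimes p}\|_F^2=-\EE\langle a,a'\rangle^p. \]
Averaging the inequality $F(a)\le2J(\rho')$ therefore gives~\eqref{eq:energy} with $\rho'$ in place of $\rho$.

Suppose that $D^2\le\min\{2J(\rho'),(1-\gamma)^2\}-C_2\delta$, with $C_2=C_2(p)$ large. Since $2J(\rho')<\frac12$, Lemma~\ref{lem:fit} applies. The function $F$ is $C$-Lipschitz on the unit ball of $U$, so the net point nearest to $P_Uu$ belongs to $\cA$. By Lemma~\ref{lem:cap}, the output $v\in U$ satisfies
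\[ |\langle u,v\rangle|=|\langle P_Uu,v\rangle|\ge(\rho'-\delta)\|v\|=\rho\|v\|. \]
The claim follows from~\eqref{eq:D} and $J(\rho')\ge J(\rho)-p\delta$.

(b) Suppose that $D\le\delta$ and $k\le40p$. By~\eqref{eq:D} and Lemma~\ref{lem:k}, this fails with probability at most $2e^{-p\Lambda/n}$. We have $|s-1|\le2\delta$ and $\|V\|_\inj\le4\delta$. Since $\gamma\le1-\eta$, Proposition~\ref{prop:split}(iii) gives $T(y_0)\ge s-C\delta$. By Lemma~\ref{lem:round}, the Hamming ball that we search contains $u$ (or $-u$, for even $p$). The algorithm can then fail only if maximum likelihood fails, since ties have probability zero. The prior is uniform, so maximum likelihood fails with probability exactly $P^*$.

The total failure probability is thus at most $P^*+2e^{-p\Lambda/n}$. If $u'\in\Omega$ differs from $u$ in one coordinate, then $\|u^{\otimes p}-u'^{\otimes p}\|_F^2\le4p/n$. Hence
\[ P^*\ge\PP_\lambda\big(T(u')>T(u)\big)\ge\tail\big(\sqrt{p\Lambda/n}\big)\ge e^{-2p\Lambda/(3n)}, \]
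which completes the proof. \qed

\section{Matching Lower Bounds}

The arguments here are the standard two-point bound and change of measure. Two standard Gaussian laws $\mu,\mu'$ whose means are at distance $d$ satisfy $\int\min\{d\mu,d\mu'\}=2\tail(d/2)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Revealing $u$ can only help a test. So $R^*\ge2\tail(\beta/2)$.

For recovery, let $j$ be the least integer with $r:=1-2j/n<2\rho^2-1$. For large $n$ we have $r\ge0$. Let $u'$ be $u$ with its first $j$ coordinates negated, so that $u'$ is also uniform on $\Omega$. Every unit vector $v$ satisfies $\langle v,u\rangle^2+\langle v,u'\rangle^2\le1+r<2\rho^2$. So no output succeeds for both spikes. The failure probability is therefore at least
\[ \tail\big(\tfrac\beta2\|u^{\otimes p}-u'^{\otimes p}\|_F\big)=\tail\big(\beta\sqrt{(1-r^p)/2}\big)=e^{-(J(\rho)+o(1))\Lambda}. \]

(b) Condition on the spike, and let $\sigma=(1-\theta)\beta$. The density of $\PP_{\theta\lambda}$ with respect to $\PP_\lambda$ is $\exp(\sigma\xi+\sigma^2/2)$, where $\xi$ is standard Gaussian under $\PP_{\theta\lambda}$. Splitting according to whether $\xi>\eta\beta/2$, and averaging over the spike,
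\[ \PP_{\theta\lambda}(\text{fail})\le\tail(\eta\beta/2)+e^{\eta\Lambda/2+\sigma^2/2}\,\PP_\lambda(\text{fail})\le\tail(\eta\beta/2)+e^{-\eta\Lambda/2}=o(1).\qedhere \]
\end{proof}

\section{Conclusion}

A convex certificate from the Kikuchi hierarchy yields algorithms that reach the information-theoretic error exponents at a fixed multiple of its threshold. For detection the multiple is two. Closer to the threshold, our exponent is the cost of the noise pushing the spike back below it.

Several questions remain open. We have not determined the recovery exponent for $\rho\le1/\sqrt2$, where the two-point lower bound no longer applies. The factor $1+o(1)$ is proved only for the Rademacher prior with $\Lambda\ge Kn\log n$. Finally, our algorithms solve semidefinite programs, and we do not know whether the purely spectral algorithms of~\cite{WEM} can be made equally reliable.

\appendix

\section{Proof of Proposition~\ref{prop:cert}}\label{app:cert}

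We use a version of the matrices of~\cite{WEM,Has} with one multiset for each tensor index. Splitting a Gaussian matrix into raising and lowering operators follows~\cite{BKNPWb,BKM}. Odd orders are handled by the Cauchy--Schwarz step of~\cite{CGL}, as in~\cite{HSS,WEM}. Constants in this appendix depend on $m$.

\subsection{The Matrices}

Identify a multiset $S$ of elements of $[n]$ with its vector of multiplicities. Let $L_i$ be the matrix, from multisets of size $\ell-1$ to multisets of size $\ell$, that sends the basis vector of $S$ to $\sqrt{(S_i+1)/\ell}$ times that of $S+i$. For a unit vector $y$, let $\phi_j(y)$ have entries $\sqrt{j!/\prod_iS_i!}\,\prod_iy_i^{S_i}$ for $|S|=j$. It is a unit vector, and $\phi_\ell(y)^\top L_i\,\phi_{\ell-1}(y)=y_i$.

For a tensor $Q$ of order $2h$, not necessarily symmetric, define
\[ M(Q)=\sum_{\mathbf i,\mathbf j\in[n]^h}Q_{\mathbf i\mathbf j}\,L_{\mathbf i}\otimes L_{\mathbf j}^\top,\qquad L_{\mathbf i}=L_{i_1}\otimes\dots\otimes L_{i_h}. \]
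Testing against tensor products of the vectors $\phi_j(y)$ gives $|Q(y)|\le\|M(Q)\|$. The dimensions of $M(Q)$ are at most $\binom{n+\ell-1}{\ell}^{2h}$, which is at most both $(en/\ell)^{O(\ell)}$ and $C^n$.

\begin{lemma}\label{lem:norm}
Let $G_1,\dots,G_n,G_1',\dots,G_n'$ be independent order-$2h$ tensors with i.i.d.\ standard Gaussian entries. Then
\[ \EE\|M(G_1)\|\le C\sqrt{n(n/\ell)^{h-1}},\qquad \EE\Big\|\sum_{e=1}^nM(G_e)\otimes M(G_e')\Big\|\le Cn(n/\ell)^{h-1/2}. \]
\end{lemma}

\begin{proof}
Let $X$ be either matrix. It acts by multiplication on vectors of polynomials in the Gaussian variables, equipped with the $L^2$ norm. Let $\widehat X$ be its compression to polynomials of degree at most $2n$ in each of the two families. A product of $2n$ factors $X$ or $X^\top$, applied to a constant vector, never leaves this space. Therefore
\[ \EE\|X\|^{2n}\le\EE\operatorname{tr}(X^\top X)^n\le C^n\|\widehat X\|^{2n}, \]
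and it suffices to bound $\|\widehat X\|$.

Index the orthonormal Hermite polynomials by multisets $\alpha$ of triples $\omega=(e,\mathbf i,\mathbf j)$. Multiplication by the Gaussian entry with index $\omega$ compresses to $c_\omega+c_\omega^\top$. Here $c_\omega$ sends the basis vector of $\alpha$ to $\sqrt{\alpha_\omega+1}$ times that of $\alpha+\omega$ when $|\alpha|<2n$, and to zero otherwise. So $M(G_e)$ compresses to $B_e+\widetilde B_e^\top$, where
\[ B_e=\sum_{\mathbf i,\mathbf j}L_{\mathbf i}\otimes L_{\mathbf j}^\top\otimes c_{(e,\mathbf i,\mathbf j)},\qquad \widetilde B_e=\sum_{\mathbf i,\mathbf j}L_{\mathbf i}^\top\otimes L_{\mathbf j}\otimes c_{(e,\mathbf i,\mathbf j)}. \]
For a family $(X_e)$, let $\mathrm{row}(X)$ and $\mathrm{col}(X)$ be the norms of its horizontal and vertical concatenations. We claim that
\begin{equation}\label{eq:rowcol}
\mathrm{row}(B)^2\le\sigma_-^2:=3n(2n/\ell)^{h-1},\qquad \mathrm{col}(B)^2\le\sigma_+^2:=3n(2n/\ell)^h.
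\end{equation}
The same bounds then hold for $\widetilde B$, by exchanging the roles of $\mathbf i$ and $\mathbf j$.

We use the Schur test. Suppose each squared entry of a matrix is written as $\xi\xi'$ with $\xi,\xi'\ge0$, where the $\xi'$ sum to at most $1$ in every row. Then the squared norm is at most the largest column sum of the $\xi$.

A column of $B_e$ is indexed by multisets $S^1,\dots,S^h$ of size $\ell-1$, multisets $R^1,\dots,R^h$ of size $\ell$, and $\alpha$. Given its row or its column, a nonzero entry is determined by $\omega$. Its square is
\[ \alpha^+_\omega\prod_{t=1}^h\frac{S^t_{i_t}+1}{\ell}\prod_{t=1}^h\frac{R^t_{j_t}}{\ell},\qquad\alpha^+=\alpha+\omega. \]
Note that $\sum_i(S^t_i+1)/\ell\le2n/\ell$ and $\sum_jR^t_j/\ell=1$.

In the vertical concatenation, $e$ is part of the row index. Let $\alpha(e)$ count the triples in $\alpha$ with first component $e$, and take $\xi'=\alpha^+_\omega/\alpha^+(e)$. The row sums are at most $1$. Since $\sum_e(1+\alpha(e))\le3n$, the column sums of $\xi$ are at most $\sigma_+^2$.

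In the horizontal concatenation, $e$ is part of the column index. Let $\alpha\langle i\rangle$ count the triples in $\alpha$ with $i_1=i$, and take
\[ \xi'=\frac{\alpha^+_\omega}{\alpha^+\langle i_1\rangle}\cdot\frac{S^1_{i_1}+1}{\ell}. \]
A row fixes $\alpha^+$ and the multiset $S^1+i_1$ of size $\ell$, in which $i_1$ has multiplicity $S^1_{i_1}+1$. So the row sums are again at most $1$. Since $\sum_i(1+\alpha\langle i\rangle)\le3n$, the column sums of $\xi$ are at most $\sigma_-^2$. This proves~\eqref{eq:rowcol}.

The compression of $M(G_1)$ now has norm at most $2\sigma_-$. For the second matrix we use
\[ \Big\|\sum_eX_e\otimes X_e'\Big\|\le\min\{\mathrm{row}(X)\,\mathrm{col}(X'),\ \mathrm{col}(X)\,\mathrm{row}(X')\}. \]
For each of the families $B$ and $\widetilde B^\top$, one of the two norms is at most $\sigma_-$ and both are at most $\sigma_+$. So each of the four terms of $\widehat X$ has norm at most $\sigma_-\sigma_+$.
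\end{proof}

\subsection{The Convex Sets}

We define a set $\widetilde\cC$ of tensors that need not be symmetric, and take $\cC_m=\Sym(\widetilde\cC)$. Since $\Sym(Q)(y)=Q(y)$, it suffices to bound $|Q(y)|$ on $\widetilde\cC$ and to show that $\widetilde\cC$ contains an i.i.d.\ Gaussian tensor with probability at least $3/4$. Let $A$ be a large constant.

For $m=2h$, let $\widetilde\cC=\{Q:\|M(Q)\|^2\le An(n/\ell)^{m/2-1}\}$. Both properties follow from Lemma~\ref{lem:norm} and Markov's inequality.

For $m=2h+1$, view the slices $Q_1,\dots,Q_n$ of $Q$ as vectors of length $n^{2h}$. Let $\cM$ be the linear map on $n^{2h}\times n^{2h}$ matrices with $\cM(vw^\top)=M(v)\otimes M(w)$. Set
\[ \widetilde\cC=\Big\{Q:\ \text{some }X\succeq\sum_eQ_eQ_e^\top\text{ satisfies }\|\cM(X-nI)\|\le An(n/\ell)^{m/2-1}\Big\}. \]
By taking a Schur complement, the constraints are linear matrix inequalities in $(Q,X)$. For $Q\in\widetilde\cC$, a unit vector $y$ and $w=y^{\otimes2h}$,
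\[ Q(y)^2\le\sum_e\langle Q_e,w\rangle^2\le w^\top Xw\le n+\|\cM(X-nI)\|, \]
which gives (ii). For a Gaussian tensor with slices $G_e$, take $X=\sum_eG_eG_e^\top$, whose mean is $nI$. With an independent copy $G'$, the tensors $G^\pm=(G\pm G')/\sqrt2$ are independent standard Gaussians. Jensen's inequality gives
\[ \EE\|\cM(X-nI)\|\le\EE\Big\|\cM\Big(\sum_e(G_eG_e^\top-G_e'G_e'^\top)\Big)\Big\|\le2\,\EE\Big\|\sum_eM(G_e^+)\otimes M(G_e^-)\Big\|. \]
So (i) follows from Lemma~\ref{lem:norm} and Markov's inequality.

In both cases $\widetilde\cC$ is convex and invariant under negation. The $L_i$ are linearly independent, so $M$ and $\cM$ are injective and $\widetilde\cC$ is compact. \qed

\end{document}
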